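# Canonical Derived Sets and an Exact Multiplier Rule in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplier rules of Hestenes' type presuppose a derived set. They neither construct it nor tell whether it is large enough. We settle both points for weak multiobjective problems with finitely many objectives and constraints, posed on a topological space in which variations can be superposed. We assume that the equality constraints are continuous and that, to first order, the effect of a variation is bounded by its size and the interaction of two variations by a bilinear form. No derivative and no convexity are required. A derived set is constructed by random superposition. The main result states that the violation of the corresponding multiplier rule equals the infimal $L^2$-norm of an additive perturbation which turns the given feasible point into a local solution. For static teams with Gaussian observations and bounded payoffs the rule is determined explicitly.

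**Keywords:** *Multiobjective optimization, derived set, multiplier rule, non-local functional, team decision problem*

**AMS subject classification:** 90C29, 49K27, 93E20

## 1. Introduction

The subject of this paper is the problem

**(P)** Maximize $f_1(x)$ weakly with respect to $K_1$ subject to $x\in X$, $f_2(x)\in K_2$, $f_3(x)=0$.

Here $X$ is a topological space, $K_1$ and $K_2$ are convex cones with interior points, and $f=(f_1,f_2,f_3)$ maps $X$ into $\mathbb R^m$.

Hestenes [9, 10] obtained multiplier rules by working in the image space of $f$. A set $D\subseteq\mathbb R^m$ is *derived* at $x_0$ if any vectors $d^1,\dots,d^n\in D$ can be realized together. This means that there are points $\omega(t)\in X$, defined for small $t\in\mathbb R^n_+$, such that $\omega(0)=x_0$, the function $f\circ\omega$ is continuous, and

$$f(\omega(t))=f(x_0)+t_1d^1+\dots+t_nd^n+o(\|t\|).\tag{1.1}$$

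At a solution of a scalar problem, some non-zero multiplier is then non-positive on all of $D$. Nieuwenhuis [19] admitted cone constraints. Breckner [3] extended the rule, together with the orthogonality condition, to local solutions of multiobjective problems, and showed that continuity is needed only for $f_3$.

In these theorems $D$ is a hypothesis, and two questions are left open. Which variations can be realized together? And how can one know that no further first order condition has been overlooked?

For differentiable maps and ordinary control systems the answers are classical (see [8, 11, 17]). The difficulty lies with non-local functionals such as

$$\int g\big(t,x(h_1(t)),\dots,x(h_k(t))\big)\,d\mu(t).$$

They arise from delayed controls, from pair interactions, and from teams whose members have different information. Changes of $x$ on different small sets may now interact at first order, so single needle variations lose information. Necessary conditions are known for particular structures; see [2, 14, 22] for delays and [4, 21] for teams. Among the general theories, that of Ioffe and Tihomirov [11] postulates a convexity property. The rule of Fattorini and Frankowska [7] in metric spaces applies to the variations which persist at neighbouring points, and these still have to be identified.

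We answer both questions under the following assumptions, which are made precise in Section 3. Points of $X$, regarded as variations of $x_0$, can be superposed by an operation $x*y$. Each $x$ has a profile $\sigma(x)\ge0$ in a space $L^2(\nu)$, typically the indicator of the set where $x$ differs from $x_0$. Nearness to $x_0$ is measured by $|x|=\int\sigma(x)\,d\nu$. The function $f_3$ is continuous, and $f(x)=f(x_0)+G(x)+o(|x|)$, where $G(x)=O(|x|)$ and

$$\|G(x*y)-G(x)-G(y)\|\le b(\sigma(x),\sigma(y))$$

for a bounded positive bilinear form $b$. The function $G$ need not be additive, even to first order. We prove three results.

The first (Theorem 3.1) constructs a compact convex set $D$ from $f$ and $\sigma$ alone and shows that its vectors can be realized together as in (1.1).

The second (Theorem 4.2) is the main result. Put $f_w(x)=f(x)-\int\sigma(x)w\,d\nu$ for $w\in L^2(\nu;\mathbb R^m)$, and let $\Lambda$ be the set of unit multipliers satisfying the sign and orthogonality conditions. If $x_0$ is feasible, then

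$$\inf\big\{\|w\|_2\ \big|\ x_0\text{ is a local solution for }f_w\big\}=\min_{\lambda\in\Lambda}\ \max_{d\in D}\ \langle\lambda,d\rangle .\tag{1.2}$$

Hence the multiplier rule for $D$ is necessary for local optimality, and it is sufficient after an arbitrarily small perturbation of this form. It therefore implies every necessary condition which is preserved under the passage to the limit $w\to0$.

The third (Theorem 5.1) evaluates the rule for static teams with arbitrary jointly Gaussian observations and bounded payoffs. It holds exactly when one Lagrangian is maximized globally by every coalition whose members can agree, with arbitrarily small error, on some standard Gaussian variable.

To our knowledge these results are new, but several tools are borrowed. Sums of increments over fine families occur in the Burkill integral and in the differentiation of set functions (see [6]). Our random selection is related to Maurey's empirical method [20] and to the random labelling of small cells in [1]. The use of Brouwer's theorem is standard in this subject [8], and (1.2) has the form of a radius theorem [5]. Section 5 combines Nelson's inequality [18] with region growing as used in graph partitioning [15]. The link between maximal correlation and approximate agreement goes back to Witsenhausen [23].

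## 2. Notations and preliminaries

The Euclidean inner product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $B^n_+(r)=\{t\in\mathbb R^n_+\mid\|t\|\le r\}$. The dual of a cone $K$ is $K^*=\{\lambda\mid\langle\lambda,y\rangle\ge0\text{ for all }y\in K\}$.

We write $\mathbb R^m=\mathbb R^{m_1}\times\mathbb R^{m_2}\times\mathbb R^{m_3}$, where $m_1\ge1$ and $m_2,m_3\ge0$, and split vectors accordingly. The convex cones $K_1\subseteq\mathbb R^{m_1}$ and $K_2\subseteq\mathbb R^{m_2}$ have non-empty interiors, $K_1\ne\mathbb R^{m_1}$, and $K_2$ is closed. A constraint given by an arbitrary closed convex cone, as in [3], takes this form after decomposition along the linear hull of the cone.

A point $x\in X$ is *feasible* if $f_2(x)\in K_2$ and $f_3(x)=0$. It *improves* $x_0$ if it is feasible and $f_1(x)-f_1(x_0)\in\operatorname{int}K_1$. For feasible $x_0$ the set

$$\Lambda=\big\{\lambda\in K_1^*\times K_2^*\times\mathbb R^{m_3}\ \big|\ \|\lambda\|=1,\ \langle\lambda_2,f_2(x_0)\rangle=0\big\}$$

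is non-empty and compact.

Throughout, $(S,\nu)$ is a probability space. We write $L^2=L^2(\nu)$, denote its norm by $\|\cdot\|_2$, and denote its cone of non-negative functions by $L^2_+$. A *Gaussian space* is a closed subspace of some $L^2(\Omega,\mathsf P)$ which consists of centred Gaussian variables. Expectation is denoted by $\mathsf E$.

Two known results will be needed.

**Proposition 2.1.** *Let $(a_i)$ be a family in $L^2$, let $(\beta_i)$ be real numbers, and let $h\ge0$. Suppose that $\sum c_i\beta_i\le h\|\sum c_ia_i\|_2$ for all finitely supported families of numbers $c_i\ge0$. Then there is a $w\in L^2$ such that $\|w\|_2\le h$ and $\beta_i\le\int a_iw\,d\nu$ for all $i$.*

**Proposition 2.2.** *Let $H_1,\dots,H_q$ be closed subspaces of a Gaussian space $H$, not necessarily distinct. Let $\Pi_i$ be the orthogonal projection of $H$ onto $H_i$, and let $E_i$ be the conditional expectation given the variables in $H_i$. If $\|\Pi_1\cdots\Pi_q\|\le\rho$ with $0<\rho<1$, then*

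$$\mathsf E[1_Y\,E_1\cdots E_q1_Y]\le\mathsf P(Y)^{2/(1+\rho)}$$

*for every event $Y$ in the $\sigma$-field generated by $H$.*

Proposition 2.1 is a special case of the Mazur–Orlicz theorem [16]. In Proposition 2.2 the operator $E_1\cdots E_q$ is the second quantization of $\Pi_1\cdots\Pi_q$. By Nelson's theorem it is a contraction from $L^{1+\rho}$ to $L^{1+1/\rho}$ (see [18] and [12: Chapters 4 and 5]), so the assertion follows from Hölder's inequality.

## 3. Bounded interaction and the canonical derived set

Fix $x_0\in X$. We suppose that a continuous operation $*:X\times X\to X$ and a continuous map $\sigma:X\to L^2_+$ are given, with the following properties:

**(A₁)** $x*x_0=x_0*x=x$ for all $x$, and $\sigma(x_0)=0$.

**(A₂)** $\sigma(x*y)\le\sigma(x)+\sigma(y)$ for all $x,y$.

**(A₃)** For each $x$ there is a continuous path $\gamma:[0,1]\to X$ with $\gamma(0)=x_0$, $\gamma(1)=x$ and $\sigma(\gamma(\theta))\le\sigma(x)$ for all $\theta$.

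The operation need not be associative or commutative. Put $|x|=\int\sigma(x)\,d\nu$. We call $x_0$ a *local solution* to problem (P) if it is feasible and, for some $\delta>0$, no $x$ with $|x|\le\delta$ improves it.

We say that $f$ has *bounded interaction* at $x_0$ if there are a function $G:X\to\mathbb R^m$, a number $M$, and a bounded bilinear form $b$ on $L^2$ which is non-negative on $L^2_+\times L^2_+$, such that:

**(B₁)** $\|G(x)\|\le M|x|$ for all $x$.

**(B₂)** $\|G(x*y)-G(x)-G(y)\|\le b(\sigma(x),\sigma(y))$ for all $x,y$.

**(B₃)** For each $\varepsilon>0$ there is a $\delta>0$ such that $\|f(x)-f(x_0)-G(x)\|\le\varepsilon|x|$ whenever $|x|\le\delta$.

**Example 3.1.** Let $X$ be a normed space, $x_0=0$ and $x*y=x+y$. Let $S$ be a single point and $\sigma(x)=\|x\|$. If $f$ is Fréchet differentiable at $0$, the conditions hold with $G=f'(0)$ and $b=0$.

**Example 3.2.** Let $\nu$ be atomless, and let $X$ be a set of measurable maps from $S$ to a separable metric space, identified when equal almost everywhere. Suppose that $X$ is closed under switching from one of its elements to another on a measurable set. Give $X$ the metric $\nu\{x\ne y\}$. Put $\sigma(x)=1_{\{x\ne x_0\}}$, and let $x*y$ equal $x$ on $\{x\ne x_0\}$ and $y$ elsewhere. Conditions (A₁) and (A₂) are clear. For (A₃), switch from $x_0$ to $x$ on an increasing family of sets of measure $\theta$.

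Let $(T,\mu)$ be a finite measure space. Let $h_1,\dots,h_k:T\to S$ be measurable maps with $\mu(h_i^{-1}(A))\le C\nu(A)$ for all measurable $A$. For a measurable $\mathbb R^m$-valued $g$ with $\|g\|\le B$ put

$$G(x)=\int_T\Big[g\big(t,x(h_1t),\dots,x(h_kt)\big)-g\big(t,x_0(h_1t),\dots,x_0(h_kt)\big)\Big]d\mu(t).\tag{3.1}$$

This function is Lipschitz with constant $M=2BCk$. The integrand of $G(x*y)-G(x)-G(y)$ is bounded by $4B$. It vanishes unless $x(h_it)\ne x_0(h_it)$ and $y(h_jt)\ne x_0(h_jt)$ for some $i,j$. Hence (B₂) holds with

$$b(a,a')=4B\sum_{i,j}\int_Ta(h_it)\,a'(h_jt)\,d\mu(t),$$

which is bounded by the Cauchy–Schwarz inequality. Any measurable maps $h_i$ whose image measures have an atomless sum are admissible: take for $\nu$ this sum, normalized.

This example includes $f(x)=\Psi(y_x(1))$, where $y_x$ solves

$$\dot y(t)=\varphi\big(t,y(t),x(h_1t),\dots,x(h_kt)\big)$$

on $T=[0,1]$ with a fixed initial value, and $\mu$ is Lebesgue measure. Assume that $\Psi$ is of class $C^1$, that $\varphi$ and $\varphi_y$ are bounded and measurable, and that $\varphi_y$ is uniformly continuous in $y$, uniformly in the other variables. By Gronwall's inequality $x\mapsto y_x$ is Lipschitz, so linearization in $y$ along the reference process leaves an error of $L^1$-norm $o(|x|)$. Thus (B₃) holds with $g(t,u)=\Psi'(y_{x_0}(1))\Phi(1,t)\varphi(t,y_{x_0}(t),u)$, where $\Phi$ is the fundamental matrix of the linearized equation.

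**Example 3.3.** Let $X$ be the group of invertible measure preserving transformations of $S=[0,1]$, with $x_0=\mathrm{id}$ and $x*y=x\circ y$. Take the metric, $\sigma$ and $G$ as in Example 3.2. Following [13], let $\gamma(\theta)$ be the first return map of $x$ on $[0,\theta]$, extended by the identity. This path has Lipschitz constant $2$ and gives (A₃).

Put $Z=\{x\ne x_0\}\cap\{y\ne x_0\}$. The map $x\circ y$ differs from the superposition of Example 3.2 only on $Z\cup y^{-1}(Z)$. So (B₂) holds after adding $2M\int aa'\,d\nu$ to $b$. Here $X$ is neither convex nor closed under switching.

From now on we assume (A₁)–(A₃) and (B₁)–(B₃). A *$\delta$-packing* is a finite family of numbers $c_l\ge0$ and points $x_l\in X$ such that

$$|x_l|\le\delta\ \text{ for all }l,\qquad\Big\|\sum_lc_l\,\sigma(x_l)\Big\|_2\le1 .$$

Every packing satisfies $\sum c_l|x_l|\le1$. Let $D_\delta$ be the set of the vectors $\sum c_l(f(x_l)-f(x_0))$ formed with $\delta$-packings. The *canonical derived set* of $f$ at $x_0$ is

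$$D=\bigcap_{\delta>0}\operatorname{cl}D_\delta .$$

The sets $D_\delta$ are convex, contain $0$, decrease as $\delta\downarrow0$, and are bounded for small $\delta$. So $D$ is compact and convex, and $0\in D$. By (B₃), replacing $f-f(x_0)$ by $G$ does not change $D$.

**Theorem 3.1.** *Assume* (A₁)–(A₃) *and* (B₁)–(B₃)*. Let $d^1,\dots,d^n\in D$, and let $v\in L^2$ have a positive lower bound. Then there is a map $\omega:B^n_+(1/2)\to X$, with $\omega(0)=x_0$ and continuous at every $t\ne0$, which satisfies* (1.1) *and*

$$\int\sigma(\omega(t))\,v\,d\nu\le\|v\|_2\,(t_1+\dots+t_n)+o(\|t\|).\tag{3.2}$$

**Proof.** By the superposition of a list $y_1,\dots,y_q$ we mean $y=(\cdots(y_1*y_2)*\cdots)*y_q$. The empty list gives $x_0$, and entries equal to $x_0$ may be inserted or deleted freely. Since $b$ is monotone in each argument on $L^2_+$, induction yields

$$\sigma(y)\le\sum_l\sigma(y_l),\qquad\Big\|G(y)-\sum_lG(y_l)\Big\|\le\sum_{l<l'}b(\sigma(y_l),\sigma(y_{l'})).\tag{3.3}$$

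For integers $r\ge1$ put $p_r=1/(r(r+1))$, so that $\sum_{r\ge q}p_r=1/q$. We first construct points $z_{j,r}$ which realize $p_rd^j$ approximately and interact weakly with one another.

Fix $j$ and $r$. Choose a $p_r^3$-packing $(c_l,x_l)$ with $\|\sum c_lG(x_l)-d^j\|\le p_r$. By repeating points we may assume that all $c_l\le1$. Let $\xi_l\in\{0,1\}$ be independent random variables with means $p_rc_l$, and let $z$ be the superposition of those $x_l$ for which $\xi_l=1$. From (3.3) and independence we get

$$\|\mathsf E\,\sigma(z)\|_2\le p_r,\qquad\mathsf E\Big\|G(z)-\sum_l\xi_lG(x_l)\Big\|\le\|b\|\,p_r^2 .$$

Moreover,

$$\mathsf E\Big\|\sum_l(\xi_l-p_rc_l)G(x_l)\Big\|^2\le p_rM^2\sum_lc_l|x_l|^2\le M^2p_r^4 .$$

Therefore $\mathsf E\|G(z)-p_rd^j\|\le C_0p_r^2$, where $C_0=\|b\|+M+1$.

The variable $\int\sigma(z)v\,d\nu$ is non-negative and has mean at most $p_r\|v\|_2$. By Markov's inequality the event

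$$\int\sigma(z)\,v\,d\nu\le(1+r^{-1/4})\,p_r\|v\|_2\tag{3.4}$$

has probability at least $1/(2r^{1/4})$. Let $z_{j,r}$ have the law of $z$ conditioned on this event, and take the $z_{j,r}$ independent for different pairs $(j,r)$. Each of them has finitely many values and satisfies (3.4). Conditioning multiplies the expectation of a non-negative quantity by at most $2r^{1/4}$. Hence

$$\|\mathsf E\,\sigma(z_{j,r})\|_2\le2r^{1/4}p_r,\qquad\mathsf E\|G(z_{j,r})-p_rd^j\|\le2C_0r^{1/4}p_r^2 .\tag{3.5}$$

Let $Q_q$ be the sum of the numbers $b(\sigma(z_{j,r}),\sigma(z_{j',r'}))$ over all ordered pairs $(j,r)\ne(j',r')$ with $r,r'\ge q$. By independence and (3.5),

$$\mathsf E\,Q_q\le\|b\|\Big(n\sum_{r\ge q}2r^{1/4}p_r\Big)^2=O(q^{-3/2}).$$

Thus both $\sum_qQ_q$ and $\sum_{j,r}p_r^{-1}\|G(z_{j,r})-p_rd^j\|$ have finite expectation. Fix an outcome for which both series converge. Since $Q_q$ is non-increasing, we obtain

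$$Q_q=o(1/q),\qquad G(z_{j,r})=p_rd^j+o(p_r),\qquad|z_{j,r}|=O(p_r).\tag{3.6}$$

The last relation follows from (3.4) and the lower bound for $v$.

We now define $\omega$. Let $\gamma_{j,r}$ be a path from $x_0$ to $z_{j,r}$ as in (A₃), and let $\chi(a)=\min\{1,\max\{0,a\}\}$. For $t\ne0$ put

$$\theta_{j,r}(t)=\chi(r-1/t_j)\,\chi(\|t\|^{-2}-r),$$

with the value $0$ if $t_j=0$. These functions are continuous for $t\ne0$, and near any such $t$ all but finitely many of them vanish. Let $\omega(t)$ be the superposition of the points $y_{j,r}=\gamma_{j,r}(\theta_{j,r}(t))$, taken in the lexicographic order of $(r,j)$, and let $\omega(0)=x_0$. Then $\omega$ is continuous at every $t\ne0$.

Put $q=\lfloor1/\|t\|\rfloor$, so that $1/q\le2\|t\|$. If $\theta_{j,r}(t)>0$, then $r>1/t_j\ge q$. Hence the corresponding $p_r$ are at most $\|t\|^2$, and for fixed $j$ their sum is at most $t_j$. By (3.3) and (3.4),

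$$\int\sigma(\omega(t))\,v\,d\nu\le(1+q^{-1/4})\,\|v\|_2\sum_jt_j .$$

This proves (3.2) and shows that $|\omega(t)|=O(\|t\|)$.

By (3.3), $G(\omega(t))$ differs from $\sum G(y_{j,r})$ by at most $Q_q=o(\|t\|)$. For each $j$ there are at most two indices $r$ with $0<\theta_{j,r}(t)<1$. By (B₁) and (3.6) they contribute $O(\|t\|^2)$ to the sum. The indices with $\theta_{j,r}(t)=1$ are those with $1/t_j+1\le r\le\|t\|^{-2}-1$. Their weights $p_r$ add up to $t_j+O(\|t\|^2)$, because for $t_j>0$

$$t_j-2t_j^2\le\sum_{r\ge1/t_j+1}p_r\le t_j,\qquad\sum_{r>\|t\|^{-2}-1}p_r\le2\|t\|^2 .$$

In view of (3.6) these indices contribute $t_jd^j+o(\|t\|)$. So $G(\omega(t))=\sum t_jd^j+o(\|t\|)$, and (B₃) gives (1.1) ∎

**Corollary 3.2.** *Under the same assumptions, if $f$ is continuous, then $D$ is a derived set in the sense of Hestenes. If only $f_3$ is continuous, then $\mathbb R_+D$ is a $K$-derived convex cone in the sense of* [3]*, where $K=K_1\times K_2\times\{0\}$ and the sets $\{|x|<\delta\}$ are taken as basic neighbourhoods of $x_0$.*

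**Proof.** Apply Theorem 3.1 with $v=1$. Then $|\omega(t)|\to0$ as $t\to0$. The remainder in (1.1), divided by $\|t\|$, tends to $0$, and it is continuous in each component in which $f$ is continuous. This gives the first assertion and, by [3: Remark 3.1], shows that $D$ is $K$-derived. Rescaling $t$ extends this to the convex cone $\mathbb R_+D$ ∎

## 4. The multiplier rule

We keep the assumptions of Section 3 and put

$$h(\lambda)=\max\{\langle\lambda,d\rangle\mid d\in D\}\qquad(\lambda\in\mathbb R^m).$$

This function is continuous and non-negative. It measures how far $x_0$ is from being a local maximum point of the Lagrangian $\langle\lambda,f\rangle$.

**Proposition 4.1.** *The number $h(\lambda)$ is the infimum of $\|w\|_2$ over all $w\in L^2$ for which there is a $\delta>0$ such that*

$$\langle\lambda,f(x)-f(x_0)\rangle\le\int\sigma(x)\,w\,d\nu\quad\text{whenever }|x|\le\delta.\tag{4.1}$$

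**Proof.** Let $h_\delta$ be the supremum of $\langle\lambda,\cdot\rangle$ on $D_\delta$. By compactness $h_\delta\downarrow h(\lambda)$ as $\delta\downarrow0$. If (4.1) holds, summation over a $\delta$-packing gives $h_\delta\le\|w\|_2$.

Conversely, let $h_\delta$ be finite. By homogeneity,

$$\sum_lc_l\langle\lambda,f(x_l)-f(x_0)\rangle\le h_\delta\Big\|\sum_lc_l\,\sigma(x_l)\Big\|_2$$

for all finite families with $c_l\ge0$ and $|x_l|\le\delta$. Proposition 2.1 now gives (4.1) with $\|w\|_2\le h_\delta$ ∎

For $w\in L^2(\nu;\mathbb R^m)$ let $(\mathrm P_w)$ denote problem (P) with $f$ replaced by

$$f_w(x)=f(x)-\int\sigma(x)\,w\,d\nu .$$

Note that $f_w(x_0)=f(x_0)$.

**Theorem 4.2.** *Assume* (A₁)–(A₃) *and* (B₁)–(B₃)*. Let $f_3$ be continuous, and let $x_0$ be feasible. Then*

$$\inf\big\{\|w\|_2\ \big|\ x_0\text{ is a local solution to }(\mathrm P_w)\big\}=\min_{\lambda\in\Lambda}h(\lambda).$$

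**Proof.** We first show that the left side does not exceed the right side. Let $\lambda\in\Lambda$ and $\varepsilon>0$. Choose $w_0\in L^2$ and $\delta>0$ satisfying (4.1) with $\|w_0\|_2\le h(\lambda)+\varepsilon$, and put $w=(w_0+\varepsilon)\lambda$. Then $\|w\|_2\le h(\lambda)+2\varepsilon$, and

$$\langle\lambda,f_w(x)-f(x_0)\rangle\le-\varepsilon|x|\quad\text{whenever }|x|\le\delta .$$

Suppose that such an $x$ improves $x_0$ in $(\mathrm P_w)$. Since $\lambda\in\Lambda$, the left side of this inequality is non-negative, so $|x|=0$. Then $f_w(x)=f(x_0)$ by (B₁) and (B₃). This is impossible because $0\notin\operatorname{int}K_1$. Hence $x_0$ is a local solution to $(\mathrm P_w)$.

For the opposite inequality put $h_0=\min_\Lambda h$, and let $\|w\|_2<h_0$. We must show that $x_0$ is not a local solution to $(\mathrm P_w)$. Put $v(\cdot)=\|w(\cdot)\|+\varepsilon$, and choose $\varepsilon>0$ and $a$ so that $\|v\|_2<a<h_0$.

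Consider the convex cone

$$C=K_1\times\big(K_2+\mathbb Rf_2(x_0)\big)\times\{0\}.$$

The unit vectors of $C^*$ are exactly the elements of $\Lambda$. At a unit vector $\lambda$ the support function of $D-C$ therefore equals $h(\lambda)$ if $\lambda\in\Lambda$, and $+\infty$ otherwise. Consequently the convex set $D-C$ contains the open ball of radius $h_0$ about $0$.

Choose $e\in\operatorname{int}K_1\times\operatorname{int}K_2\times\{0\}$ with $\|e\|<h_0-a$, and let $\mathcal B$ be the closed ball of radius $a$ about $e$. It lies in the convex hull of finitely many points $d^j-k^j$ $(1\le j\le n)$ with $d^j\in D$ and $k^j\in C$. Barycentric coordinates in a triangulation of this polytope give a continuous map $\tau:\mathcal B\to\mathbb R^n_+$ such that

$$\sum_j\tau_j(y)=1,\qquad\sum_j\tau_j(y)(d^j-k^j)=y.\tag{4.2}$$

Let $\omega$ be given by Theorem 3.1 for $d^1,\dots,d^n$ and $v$. For $0<s\le1/2$ and $y\in\mathcal B$ put $x(y)=\omega(s\tau(y))$ and

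$$\rho(y)=\frac{f(x(y))-f(x_0)}{s}-\sum_j\tau_j(y)d^j,\qquad\pi(y)=\frac1s\int\sigma(x(y))\,w\,d\nu .$$

The functions $\pi$ and $\rho_3$ are continuous. As $s\to0$, relations (1.1) and (3.2) give, uniformly on $\mathcal B$,

$$\rho(y)\to0,\qquad\|\pi(y)\|\le\|v\|_2+o(1),\qquad|x(y)|\to0 .$$

For small $s$ the map $y\mapsto e+\pi(y)-(0,0,\rho_3(y))$ thus sends $\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point $y$. For this point (4.2) yields

$$f_w(x(y))=f(x_0)+s\Big[e+\big(\rho_1(y),\rho_2(y),0\big)+\sum_j\tau_j(y)k^j\Big].\tag{4.3}$$

For small $s$ we have $e_i+\rho_i(y)\in\operatorname{int}K_i$ for $i=1,2$. So the first component of (4.3) lies in $f_1(x_0)+\operatorname{int}K_1$, and the third is $0$. Choose numbers $\alpha_j$ with $k^j_2\in K_2+\alpha_jf_2(x_0)$. The second component of (4.3) lies in

$$\Big(1+s\sum_j\tau_j(y)\alpha_j\Big)f_2(x_0)+K_2,$$

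which is contained in $K_2$ for small $s$. Hence $x(y)$ improves $x_0$ in $(\mathrm P_w)$, and $|x(y)|$ is as small as we please ∎

Theorem 4.2 and Proposition 4.1 give the multiplier rule together with its converse.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2 the following statements are equivalent, and they hold if $x_0$ is a local solution to problem* (P)*.*

(i) *There is a $\lambda\in\Lambda$ such that $\langle\lambda,d\rangle\le0$ for all $d\in D$.*

(ii) *There is a $\lambda\in\Lambda$ such that, for every $\varepsilon>0$, inequality* (4.1) *holds with some $\delta>0$ and some $w\in L^2$ satisfying $\|w\|_2<\varepsilon$.*

(iii) *For every $\varepsilon>0$ the point $x_0$ is a local solution to some problem $(\mathrm P_w)$ with $\|w\|_2<\varepsilon$.*

**Remark 4.1.** In Example 3.1 we have $h(\lambda)=\|f'(0)^*\lambda\|$, and (i) is Halkin's multiplier rule [8].

For the control systems of Example 3.2 the corollary allows arbitrary measurable maps $h_i$ of the kind described there. Suppose in particular that $S$ is an interval and $h_i(t)=t-\vartheta_i$ with constant delays $\vartheta_i$. By Dirichlet's theorem there are arbitrarily large integers $q$ for which all $q\vartheta_i$ are arbitrarily close to integers. Divide $S$ into $N$ cells according to the value of $\lfloor Nqs\rfloor$ modulo $N$. Outside a set of small measure, the points $h_1t,\dots,h_kt$ lie in one cell. Switching from $x_0$ to $x$ on one cell at a time gives packings, with all $c_l=1$, which show that $G(x)\in D$ for every $x$. Thus (i) contains, for smooth data, the integral maximum condition known for constant delays (see [2], where non-smooth data are also treated).

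**Remark 4.2.** In (ii) the norm $\|w\|_2$ cannot be replaced by $\|w\|_\infty$. Partition an atomless $S$ into sets $S_q$ of measure $\varepsilon_q=4\cdot5^{-q}$ $(q\ge1)$. Let $X$ consist of the measurable maps $x:S\to\{0,1\}$, let $x_0=0$, and let $a_q$ be the mean of $x$ on $S_q$. Take $K_1=\mathbb R^2_+$, no constraints, and

$$f(x)=\sum_q\varepsilon_q\big[a_qe^q-4a_q(1-a_q)(1,1)\big],$$

where $e^q=(2,-1)$ for even $q$ and $e^q=(-1,2)$ for odd $q$. This has the form (3.1), with $T=\bigcup S_q\times S_q$ and $\mu=\varepsilon_q^{-1}\nu\otimes\nu$ on $S_q\times S_q$.

A term with $a_q\le1/2$ has no positive component. If $q$ is the first index with $a_q>1/2$, then one component of the $q$-th term is at most $-\varepsilon_q/2$, and all later terms together add at most $\varepsilon_q/2$ to it. So no point improves $x_0$. Nevertheless, for every $\lambda\in\Lambda$ we have $\langle\lambda,f(x)\rangle\ge|x|/2$ for infinitely many of the points $x=1_{S_q}$.

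**Remark 4.3.** Condition (B₂) cannot be omitted, even for Lipschitz functions. On $X=\mathbb R^2_+$, with the structure of Example 3.1 and $K_1=\mathbb R^2_+$, take

$$f(a,a')=G(a,a')=(2a-a',\,2a'-a)-4\min\{a,a'\}(1,1).$$

No point improves the origin. But $D$ contains $(2,-1)$ and $(-1,2)$, so (i) fails.

## 5. Teams with Gaussian observations

Let $H_1,\dots,H_k$ be non-zero closed subspaces of a Gaussian space $H\subseteq L^2(\Omega,\mathsf P)$, of finite or infinite dimension. Define $\Pi_i$ and $E_i$ as in Proposition 2.2. Agent $i$ observes the $\sigma$-field $\mathcal F_i$ generated by $H_i$ and chooses an $\mathcal F_i$-measurable decision $x[i]$ with values in a separable metric space $U_i$. Let $X$ be the set of all strategies $x=(x[1],\dots,x[k])$, and let

$$f(x)=\mathsf E\,g(\cdot,x[1],\dots,x[k]),$$

where $g:\Omega\times U_1\times\dots\times U_k\to\mathbb R^m$ is measurable and $\|g\|\le B$.

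This is a case of Example 3.2. Here $T=\Omega$, the space $S$ is the disjoint union of the spaces $(\Omega,\mathcal F_i,\mathsf P/k)$, and $h_i$ is the identity map onto the $i$-th copy. Thus $f$ is continuous, $G=f-f(x_0)$, and $k|x|=\sum_i\mathsf P(x[i]\ne x_0[i])$.

Call a non-empty coalition $I\subseteq\{1,\dots,k\}$ *coherent* if there are unit vectors $\xi^n\in H$ such that $\|\xi^n-\Pi_i\xi^n\|\to0$ for every $i\in I$. A single agent is always coherent. If $H$ has finite dimension, coherence means that $\bigcap_{i\in I}H_i\ne\{0\}$.

**Theorem 5.1.** *For such a team with bounded $g$, and for any $x_0\in X$ and $\lambda\in\mathbb R^m$, the following statements are equivalent.*

(a) *$\langle\lambda,d\rangle\le0$ for all $d\in D$.*

(b) *$\langle\lambda,f(x)\rangle\le\langle\lambda,f(x_0)\rangle$ whenever there is a coherent coalition $I$ such that $x[i]=x_0[i]$ for all $i\notin I$.*

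(c) *$\langle\lambda,f(x)\rangle\le\langle\lambda,f(x_0)\rangle+o(|x|)$ as $|x|\to0$.*

**Proof.** Statement (c) implies (a), since $\sum c_l|x_l|\le1$ for every packing.

To deduce (b) from (a), it suffices to show that $G(x)\in D$ for $x$ and $I$ as in (b). Let $\xi^n$ be as in the definition of coherence. Divide $\mathbb R$ into intervals $J_1,\dots,J_N$ of standard normal probability $1/N$. Let $x_l[i]$ equal $x[i]$ on $\{\Pi_i\xi^n\in J_l\}$ and $x_0[i]$ elsewhere. Then $\sum_l\sigma(x_l)=\sigma(x)\le1$.

Let $W_n$ be the event that $\xi^n$ and $\Pi_i\xi^n$ lie in different intervals for some $i\in I$. Since each $\xi^n$ is standard normal, $\mathsf P(W_n)\to0$. Outside $W_n$ one of the strategies $x_l$ takes the value of $x$ and the others take the value of $x_0$. Hence

$$|x_l|\le\frac1N+\mathsf P(W_n),\qquad\Big\|\sum_lG(x_l)-G(x)\Big\|\le2B(N+1)\,\mathsf P(W_n).$$

So $G(x)\in\operatorname{cl}D_{2/N}$ for every $N$, as required.

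Now assume (b). Let $x\in X$, put $A_i=\{x[i]\ne x_0[i]\}$ and $\delta=\sum_i\mathsf P(A_i)=k|x|$, and fix an integer $N\ge1$. We shall split $x$ into deviations of coalitions which hardly overlap, and then show that the incoherent coalitions are negligible. Relations between events are understood up to null sets.

Put $\mathcal M=(E_1+\dots+E_k)/k$. For agents $i,c$ and integers $n\ge0$ define

$$B_i(c,n)=A_i\cap\big\{E_i\mathcal M^n1_{A_c}\ge(kN)^{-n}\big\}\in\mathcal F_i .$$

Then $B_c(c,0)=A_c$, and for all $i,j$

$$E_i\mathcal M^{n+1}1_{A_c}\ge k^{-1}E_iE_j\mathcal M^n1_{A_c}\ge k^{-1}(kN)^{-n}E_i1_{B_j(c,n)} .$$

For $j=i$ this gives $B_i(c,n)\subseteq B_i(c,n+1)$. For arbitrary $j$ it shows that $E_i1_{B_j(c,n)}\le1/N$ on $A_i\setminus B_i(c,n+1)$. Integration over this set yields

$$\mathsf P\big(B_j(c,n)\cap(A_i\setminus B_i(c,n+1))\big)\le\mathsf P(A_i)/N.\tag{5.1}$$

Since the sets increase with $n$, for each $c$ there is an $n=n(c)<N$ such that

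$$\sum_i\mathsf P\big(B_i(c,n+1)\setminus B_i(c,n)\big)\le\delta/N .$$

Write $B_i^c=B_i(c,n(c))$. Together with (5.1) we obtain

$$\sum_{c,j,i}\mathsf P\big(B_j^c\cap(A_i\setminus B_i^c)\big)\le2k^2\delta/N.\tag{5.2}$$

For a non-empty coalition $I$ let $Y_i^I\in\mathcal F_i$ be the set of those points of $A_i$ which belong to $B_i^c$ exactly for $c\in I$. Since $B_i^i=A_i$, these sets partition $A_i$, and $Y_i^I$ is empty for $i\notin I$. Let $x^I[i]$ equal $x[i]$ on $Y_i^I$ and $x_0[i]$ elsewhere.

If $I\ne J$, then $Y_i^I\cap Y_j^J$ lies in one of the events occurring in (5.2). Outside these events, one of the strategies $x^I$ takes the value of $x$ and the others take the value of $x_0$. Consequently

$$\Big\|G(x)-\sum_IG(x^I)\Big\|\le2^{k+2}Bk^2\,\delta/N.\tag{5.3}$$

If $I$ is coherent, then $\langle\lambda,G(x^I)\rangle\le0$ by (b). In any case $\|G(x^I)\|\le2B\sum_i\mathsf P(Y_i^I)$.

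It remains to estimate $\mathsf P(Y)$ for $Y=Y_i^I$ when $I=\{c_1,\dots,c_q\}$ is not coherent. Put $\beta=(kN)^{-N}$ and $a=\beta^2/N$. The operators

$$R_p=E_i\mathcal M^{n(c_p)}E_{c_p}\qquad(1\le p\le q)$$

on $L^2(\mathsf P)$ and their adjoints preserve positivity, and $R_p1_{A_{c_p}}\ge\beta$ on $Y$. Define

$$Y_0=Y,\qquad Y_p=Y_{p-1}\cap\{R_pR_p^*1_{Y_{p-1}}>a\}.$$

For $Z=Y_{p-1}\setminus Y_p$ the Cauchy–Schwarz inequality gives

$$\beta^2\mathsf P(Z)^2\le\big(\mathsf E[1_{A_{c_p}}R_p^*1_Z]\big)^2\le\delta\,\mathsf E[1_ZR_pR_p^*1_Z]\le\delta a\,\mathsf P(Z).$$

Thus $\mathsf P(Z)\le\delta/N$, and so $\mathsf P(Y)\le\mathsf P(Y_q)+k\delta/N$. Furthermore $R_pR_p^*1_{Y_{p-1}}\ge a1_{Y_p}$. With $V=R_qR_q^*\cdots R_1R_1^*$ it follows that

$$a^q\,\mathsf P(Y_q)\le\mathsf E[1_YV1_Y].\tag{5.4}$$

The operator $V$ is a convex combination of products of at most $2k(N+1)$ conditional expectations. Each product contains $E_c$ for every $c\in I$. We claim that the corresponding product of projections has norm less than $1$. Otherwise there are unit vectors $\xi^n$ whose images have norms tending to $1$. Each successive projection then shortens its argument by $o(1)$, and so, by Pythagoras' theorem, moves it by $o(1)$. This gives $\|\xi^n-\Pi_c\xi^n\|\to0$ for all $c\in I$, although $I$ is not coherent.

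There are only finitely many such products for all incoherent $I$ together. Their norms therefore have a common bound $\rho\in(0,1)$, which depends on $N$ but not on $x$. Proposition 2.2 and (5.4) now yield

$$\mathsf P(Y)\le k\delta/N+a^{-k}\delta^{2/(1+\rho)} .$$

Combining this with (5.3), we obtain

$$\langle\lambda,G(x)\rangle\le C\,\delta/N+C_N\,\delta^{2/(1+\rho)},$$

where $C$ depends only on $k$, $B$ and $\lambda$, and $C_N$ does not depend on $x$. Since $2/(1+\rho)>1$ and $N$ is arbitrary, (c) follows ∎

Together with Corollary 4.3 this gives the rule for teams in explicit form.

**Corollary 5.2.** *Let $x_0$ be a feasible strategy of a team as in Theorem 5.1. Then $x_0$ is a local solution to problems $(\mathrm P_w)$ with arbitrarily small $\|w\|_2$ if and only if there is a single $\lambda\in\Lambda$ such that no coherent coalition can increase $\langle\lambda,f\rangle$ by a joint change of its decisions. In particular, such a multiplier exists at every local solution to problem* (P)*.*

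**Remark 5.1.** If $\|\Pi_i\Pi_j\|<1$ for all $i\ne j$, only single agents are coherent. The person-by-person condition (cf. [21]), with a common multiplier, is then complete in the sense of Corollary 5.2.

If three agents observe the three different pairs among three independent Gaussian variables, then every pair of agents is coherent and the whole team is not. The complete condition is pairwise optimality of the Lagrangian.

Finally, let $H_i$ be the closed span of the variables $z_n+e_{i,n}/n$ $(n\ge1)$, where all $z_n$ and $e_{i,n}$ are independent and standard normal. Then $H_i\cap H_j=\{0\}$ for $i\ne j$, but the whole team is coherent. Every local solution to problem (P) then maximizes a Lagrangian over all of $X$, without any convexity assumption on $g$.
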